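\documentclass[11pt,letterpaper]{article}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\inn}{int}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\E}{\mathbb{E}}

\title{A Sharp Threshold for Third-Person Imitation Beyond Isomorphism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Third-person imitation has finite-sample guarantees when the target Markov Decision Process is a relabeled copy of the source. We determine how far such guarantees extend when each source state may appear in the target under several unlabeled views. For a uniformly random source there is a sharp threshold, at $\log_2|S|$ views per state offline and $\log_2(|S||A|)$ views per state online. Below the threshold, polynomially many samples suffice in every target. Above it, there are targets in which no amount of data suffices. We also bound the number of views that general sources can tolerate, and show that spectral friendliness does not protect against even one extra state.
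\end{abstract}

\section{Introduction}

In third-person imitation, an agent knows a policy in one environment and must reproduce it in another whose states look different \citep{stadie}. \citet{zb} analyzed this problem for isomorphic Markov Decision Processes (MDPs). They showed that under a spectral asymmetry condition called friendliness, polynomially many state-only observations of the expert reveal the hidden bijection. They also noted that isomorphism is too strict an assumption, and left open how it might be weakened.

A standard weakening keeps the dynamics exact and gives up only injectivity. Each source state appears in the target under one or more \emph{views}, and an unknown decoder maps views back to states. The agent still knows the source completely. How many views can be added before the data no longer determine what the expert does?

We answer this question up to a factor $1+o(1)$ for a uniformly random source and a worst-case target. Throughout, the number of views per state means the average number.
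\begin{itemize}
\item In the \textbf{offline} regime, where the agent watches the expert in the target without seeing actions, the threshold is $\log_2|S|$ views per state.
\item In the \textbf{online} regime, where the agent acts in the target but never sees the expert there, the threshold is $\log_2(|S||A|)$ views per state.
\end{itemize}
Below either threshold, one algorithm achieves arbitrarily small loss with polynomially many samples (Theorem \ref{thm:main}). Above it, every algorithm incurs constant loss on some target, even with unlimited data (Theorem \ref{thm:negative}).

\paragraph{A Motivating Example:}
Suppose the source is a game with $n$ screens, and the target adds a colored icon in one corner. The color may depend on the history of play, but it never affects the game. The agent sees each pair of screen and color only as an opaque symbol. With $n$ colors, the icon could run a second copy of the game, and the agent could not tell which copy to play. One might hope that an icon with far fewer colors is harmless. For a random game this hope fails at about $\log_2 n$ colors per screen. At that point the symbols can have a second grouping into screens, which reproduces the known dynamics exactly and prescribes a different action at every symbol.

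\paragraph{Summary of Contributions:}
The main contribution is the pair of sharp thresholds. The positive half rests on a martingale bound showing that no sparse relation can couple many pairs of random distributions. The negative half constructs such a relation by repairing an expander. We also treat non-random sources. A source that is friendly with polynomial parameters can be defeated by a target with $|S|+1$ states (Proposition \ref{prop:friendly}). Among sources with transition probabilities at most $1/b$ and no dominant expert action, the best possible tolerance is $|S|/b$ views per state, up to a logarithmic factor (Theorem \ref{thm:diffuse}).

\section{Setup}

\subsection{Preliminaries}

The source is an MDP without reward, $\mathcal M=\{S,A,P,p_0\}$, with $n=|S|$ states and discount $\gamma\in[1/2,1)$. We write $P_a(x,\cdot)$ for the next-state distribution. The expert is a deterministic policy $\phi:S\to A$, and $P_\phi(x,\cdot)=P_{\phi(x)}(x,\cdot)$. The image of a distribution $\nu$ under a map $\pi$ is $\pi[\nu]$. The distance $TV$ is half the $\ell_1$ distance, and $\log$ is the natural logarithm.

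\begin{definition}[Lift]
A \emph{lift} of $\mathcal M$ is an MDP $\hat{\mathcal M}=\{\hat S,A,\hat P,\hat p_0\}$ together with a \emph{decoder} $\pi_*:\hat S\to S$ such that
\[
\pi_*[\hat p_0]=p_0,\qquad \pi_*[\hat P_a(s,\cdot)]=P_a(\pi_*(s),\cdot)\quad\text{for all } s\in\hat S,\ a\in A.
\]
We write $N=|\hat S|$. The transferred expert is $\phi_*=\phi\circ\pi_*$.
\end{definition}

A bijective decoder gives the model of \citet{zb}. In general there are $N/n$ views per state.

\begin{definition}[Random source]
Fix a constant $\kappa$, an action set with $3\le|A|\le n^\kappa$, and an expert that uses no action at more than $n/3$ states. A \emph{random source} has uniform $p_0$, and rows $P_a(x,\cdot)$ drawn independently and uniformly from the probability simplex.
\end{definition}

For a random source, ``with high probability'' means with probability $1-o(1)$ as $n\to\infty$. We take $n$ sufficiently large, and implied constants may depend on $\kappa$ and on the margin $\theta$ in our theorems.

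\subsection{Observation Settings}

The agent knows $\mathcal M$, $\phi$, $\gamma$ and the set $\hat S$. An \emph{episode} starts from $\hat p_0$ and ends after each action with probability $1-\gamma$.

\paragraph{Offline:} The agent sees the states of consecutive episodes of $\phi_*$. These form a trajectory of the chain $\gamma\hat P_{\phi_*}+(1-\gamma)\mathbf 1\hat p_0^T$. Our algorithm does not need to be told where episodes end. Whenever we say that two lifts produce the same observations, we mean that they do so even with the episode boundaries revealed.

\paragraph{Online:} The agent chooses its own actions in $\hat{\mathcal M}$, sees the resulting states, and may reset at any time.

\medskip
We treat both settings together through the family of kernels that the agent can observe:
\[
\Q=\{P_\phi\}\ \text{ offline},\qquad \Q=(P_a)_{a\in A}\ \text{ online},\qquad \Lambda:=n|\Q|.
\]
In this notation both thresholds are $N=n\log_2\Lambda$. Each $Q\in\Q$ has a target counterpart $\hat Q$, namely $\hat P_{\phi_*}$ or $\hat P_a$, with $\pi_*[\hat Q(s,\cdot)]=Q(\pi_*(s),\cdot)$. We fix one kernel $Q_0\in\Q$ in advance.

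\subsection{Imitation Objective}

The occupancy measure $\rho_{\hat\phi}$ of a stationary, possibly randomized policy $\hat\phi$ is the law of the last state-action pair of an episode in the target. Following \citet{zb}, the loss is
\[
g(\hat\phi)=TV(\rho_{\phi_*},\rho_{\hat\phi}).
\]
Let $\mu_*$ be the state marginal of $\rho_{\phi_*}$. It is the stationary distribution of the chain observed offline.

\begin{lemma}\label{lem:loss}
(a) If $\hat\phi=\phi_*$ on $B\subseteq\hat S$, then $g(\hat\phi)\le\mu_*(B^c)/(1-\gamma)$.
(b) Every policy satisfies $\E_{s\sim\mu_*}[1-\hat\phi(\phi_*(s)|s)]\le 2g(\hat\phi)$.
\end{lemma}
\begin{proof}
For (a), couple the two episodes so that they agree unless the expert visits $B^c$. The expected number of such visits is $\mu_*(B^c)/(1-\gamma)$. For (b), the function $\mathbf 1\{a=\phi_*(s)\}-\hat\phi(\phi_*(s)|s)$ takes values in $[-1,1]$. Its mean is zero under $\rho_{\hat\phi}$ and is the left-hand side under $\rho_{\phi_*}$.
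\end{proof}

\begin{definition}
A source \emph{tolerates} $N$ states if any two lifts on the same set of at most $N$ states that produce the same law of observations have decoders agreeing on every observable state. It is \emph{confounded} at $N$ states if there are two such lifts for which every policy has loss at least $1/4$ in one of them.
\end{definition}

If the source is confounded, then every algorithm has loss at least $1/4$ with probability at least $1/2$ in one of the two lifts, whatever its sample size.

\section{Related Work}

The closest work is that of \citet{zb}, whose observation settings and objective we use. Their upper and lower bounds concern $N=n$. \citet{kim} allow many-to-one maps between deterministic MDPs. They note that several maps may be valid, and use multiple tasks to narrow the choice.

Our lifts are the usual bisimulation abstractions \citep{givan}, which \citet{sun} use for imitation from observation when the abstraction is given. Block MDPs are the special case in which each view is drawn afresh from the current state; see \citet{amortila} for their statistical limits. \citet{misra} prove lower bounds for learning representations from video with temporally correlated noise. Our question is how large the target must be for the decoder of a \emph{known} source to become ambiguous, and we know of no earlier threshold for it.

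The closed relations below are the probabilistic simulations of \citet{jl}, without state labels. Couplings and factors of finite chains have recently been studied by \citet{xiang} and \citet{crane}. Coupling random distributions on a sparse graph is also the subject of process flexibility. There \citet{chen} show that degree $\Theta(\log(1/\epsilon))$ is needed to serve all but an $\epsilon$ fraction of a random demand, and \citet{li} study the optimality of random regular designs. Exponential decay of the unmatched mass in the degree is therefore a known phenomenon. Here the graph may be chosen after the distributions are seen, and its own edges determine which distributions it must couple exactly.

\section{Imitation Below the Threshold}

\subsection{Decoder Alignment}

Two competing bijections differ by an automorphism. Two competing decoders differ by a relation. We regard $R\subseteq S\times S$ as a bipartite graph, write $R(Z)$ for the set of right neighbors of $Z\subseteq S$, and write $R^T$ for the transposed relation.

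\begin{definition}[Closed relation]
A relation $R$ \emph{carries} a pair of distributions $(u,v)$ if some coupling of $u$ and $v$ is supported in $R$. It is \emph{closed} if it carries $(p_0,p_0)$, and carries $(Q(x,\cdot),Q(y,\cdot))$ for all $(x,y)\in R$ and $Q\in\Q$.
\end{definition}

\begin{lemma}[\citealp{strassen}]\label{lem:hall}
A relation $R$ fails to carry $(u,v)$ if and only if there is an \emph{obstruction}, meaning sets $Z,W\subseteq S$ with $R\cap(Z\times W)=\emptyset$ and $u(Z)+v(W)>1$.
\end{lemma}

\begin{proposition}\label{prop:closed}
If every closed relation containing an off-diagonal pair has more than $N$ elements, then the source tolerates $N$ states.
\end{proposition}
\begin{proof}
Two lifts with the same observations have the same $\hat p_0$ and the same rows $\hat Q(s,\cdot)$ at observable states. Let $\pi,\pi'$ be their decoders. Pushing these distributions forward by $s\mapsto(\pi(s),\pi'(s))$ shows that the image of the observable states is closed. It has at most $N$ elements, so it lies in the diagonal.
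\end{proof}

\subsection{Ambiguity without approximation}

As a warmup, genericity alone allows almost two views per state.

\begin{proposition}\label{prop:generic}
For Lebesgue-almost every $P$, the source tolerates $2n-2$ states.
\end{proposition}
\begin{proof}
For almost every $P$ and all $x\ne y$, the equality $Q_0(x,Z)=Q_0(y,W)$ holds only if $Z=W=\emptyset$ or $Z=W=S$. If $R$ carries these two rows, the equality holds for the two sides $(Z,W)$ of each connected component of $R$. Hence $R$ is connected on $2n$ vertices and has at least $2n-1$ edges. Apply Proposition \ref{prop:closed}.
\end{proof}

Proposition \ref{prop:open} will show that no almost-everywhere statement can do better. Reaching $n\log_2\Lambda$ requires a quantitative argument.

\subsection{Ambiguity with approximation}

We represent a random source as $Q(x,z)=E^Q_{xz}/T^Q_x$, where the $E^Q_{xz}$ are independent exponentials of mean one and $T^Q_x=\sum_zE^Q_{xz}$. The following routine estimates are proved in Appendix \ref{app:main}.

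\begin{lemma}\label{lem:regular}
With high probability, for all $Q\in\Q$, $a\in A$, $z\in S$ and $x\neq y$:
\begin{enumerate}[(a)]
\item $|T^Q_x-n|\le n^{3/4}$;
\item $Q(x,z)\le 4\log\Lambda/n$, \ $Q(x,\phi^{-1}(a))\le 2/5$, \ and $\|Q(x,\cdot)\|_2^2\le 3/n$;
\item $TV(Q_0(x,\cdot),Q_0(y,\cdot))\ge 1/3$;
\item $Q_0(x,z)\ge n^{-5}$ and $|Q_0(x,z)-Q_0(y,z)|\ge n^{-5}$;
\item $\sum_{w}\min_{x'}Q_0(x',w)\le \log n/n$.
\end{enumerate}
\end{lemma}

The threshold comes from a simple fact: one exponential exceeds the sum of $d$ others with probability exactly $2^{-d}$. So a state with $d$ neighbors in $R$ blocks a coupling with probability about $2^{-d}$. These events can be strongly dependent when neighborhoods overlap. The next lemma shows that no pattern of overlaps changes the exponential rate.

\begin{lemma}\label{lem:peel}
Let $d\ge2$, $c=1+1/d$ and $\lambda=1/(8d^2)$. Let $R$ be a relation and let $U$ be a set of left vertices of degree at most $d$. For independent mean-one exponentials $(E_z)$ and $(F_w)$, define
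\[
D=\max_{Z\subseteq U}\Big(\sum_{z\in Z}E_z-c\sum_{w\in R(Z)}F_w\Big).
\]
Then $\E e^{-\lambda D}\le\exp(-\lambda|U|2^{-d}/8)$.
\end{lemma}
\begin{proof}
Initially every $z\in U$ is alive with balance $E_z$, and every right vertex is unprocessed. While some unprocessed $w$ has between $1$ and $8d$ alive neighbors, process the first such $w$. That is, subtract $cF_w$ from the balance of each alive neighbor, and kill those whose balance becomes negative.

Let the history record only the processed values $F_w$ and the deaths. By memorylessness, given the history, the balances of the alive vertices and the unprocessed $F_w$ are independent mean-one exponentials. In particular, each alive neighbor survives a step with probability $\E e^{-cF_w}=1/(2+1/d)$.

Let $k(z)$ count the unprocessed neighbors of $z$, and set
\[
\Psi=\frac\lambda2\sum_{z\text{ alive}}q^{k(z)},\qquad q=\frac{1-1/(4d)}{2+1/d}.
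\]
We claim that $e^{-\Psi}$ is a supermartingale. Let $X$ and $X'$ be the contributions of the neighbors of $w$ to $\Psi$ before and after $w$ is processed. The other terms do not change. Since $0\le X'\le 8d\lambda/2=1/(2d)$, we have $e^{-X'}\le1-(1-\frac1{4d})X'$. Given the history, $X'$ has mean $X/(q(2+1/d))$. Thus the conditional mean of $e^{-X'}$ is at most $1-X\le e^{-X}$, which proves the claim. Also $q^d\ge\frac34e^{-1/2}2^{-d}\ge2^{-d}/4$, so the initial value satisfies $\Psi_0\ge\lambda|U|2^{-d}/8$.

The process stops within $n$ steps. Let $Z$ be the final alive set and $W$ its unprocessed neighbors. Each $w\in W$ has more than $8d$ neighbors in $Z$, so $|W|\le|Z|/8$. Every processed neighbor of $Z$ has been charged to at least one member of $Z$. Hence $D$ is at least the total balance of $Z$ minus $c\sum_{w\in W}F_w$. Using $\lambda\le1/32$ and $c\le3/2$,
\[
\E[e^{-\lambda D}\mid\text{history}]\le(1+\lambda)^{-|Z|}(1-c\lambda)^{-|Z|/8}\le e^{-\lambda|Z|/2}\le e^{-\Psi}.
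\]
Optional stopping gives $\E e^{-\lambda D}\le e^{-\Psi_0}$.
\end{proof}

This estimate is strong enough for a union bound over all sparse relations.

\begin{proposition}\label{prop:rigid}
Fix $\theta\in(0,1)$, and let $h=\lceil n/(126\log\Lambda)\rceil$ and $\sigma=\Lambda^{-1+\theta/4}$. With high probability the following holds. For every relation with $|R|\le(1-\theta)n\log_2\Lambda$ and all distinct states $x_1,y_1,\dots,x_h,y_h$, there are $i\le h$, $Q\in\Q$ and $Z\subseteq S$ with
\[
Q(x_i,Z)\ge Q(y_i,R(Z))+\sigma.
\]
\end{proposition}
\begin{proof}
Fix $R$ and the states, and let $d=(1-\theta/2)\log_2\Lambda$. By counting edges, the set $U$ of left vertices of degree at most $d$ has size at least $\theta n/2$. Apply Lemma \ref{lem:peel} to the exponentials of rows $x_i$ and $y_i$ of $Q$. This gives $h|\Q|$ independent variables $D_{i,Q}$ with $\E e^{-\lambda D_{i,Q}}\le e^{-\lambda m}$, where $m=\theta n2^{-d}/16$. By Markov's inequality, the probability that all of them are at most $m/2$ is at most
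\[
\exp(-\lambda h|\Q|m/2)=\exp\big(-\Omega(n\Lambda^{\theta/2}/\log^3\Lambda)\big).
\]
There are only $\exp(O(n\log^2\Lambda))$ choices of $R$ and the states. So with high probability, every choice has some $D_{i,Q}>m/2$.

Lemma \ref{lem:regular}(a) gives $T^Q_{x_i}/T^Q_{y_i}\le1+1/d$ and $T^Q_{x_i}\le2n$. The set $Z$ attaining $D_{i,Q}$ therefore satisfies
\[
Q(x_i,Z)-Q(y_i,R(Z))\ge\frac{D_{i,Q}}{T^Q_{x_i}}\ge\frac{m}{4n}=\frac{\theta}{64}\Lambda^{-1+\theta/2}\ge\sigma.\qedhere
\]
\end{proof}

\subsection{Decoding Algorithm}

Offline observations include unmarked resets. To account for them, put $\omega=\gamma$ offline and $\omega=1$ online, and define
\[
M_Q=\omega Q+(1-\omega)\mathbf 1p_0^T,\qquad \hat M_Q=\omega\hat Q+(1-\omega)\mathbf 1\hat p_0^T.
\]
The agent knows $M_Q$ and samples from $\hat M_Q$. It need not search all $n^N$ decoders. If $F$ is the set of views of a single state $z$, then $\hat M_{Q_0}(s,F)=M_{Q_0}(\pi_*(s),z)$, and this number identifies $\pi_*(s)$. So it is enough to guess one small set.

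\begin{algorithm}[h]
\DontPrintSemicolon
\KwIn{$\mathcal M$, $\phi$, $\gamma$, $\hat S$, $\epsilon$, $\delta$, and offline or online access to the target}
\KwOut{A policy on $\hat S$}
$\eta\gets\Lambda^{-6}$, \ $\tau\gets\epsilon(1-\gamma)$\;
Obtain a set $K\subseteq\hat S$ and estimated rows $\tilde M_Q(s,\cdot)$ for $s\in K$, by Lemma \ref{lem:explore}\;
\For{$z\in S$ and $F\subseteq\hat S$ with $|F|\le N/n$}{
Set $\pi(s)\gets\argmin_x|\tilde M_{Q_0}(s,F)-M_{Q_0}(x,z)|$ for $s\in K$, and arbitrarily for $s\notin K$\;
\If{$TV\big(\pi[\tilde M_Q(s,\cdot)],M_Q(\pi(s),\cdot)\big)\le\eta+\tilde M_Q(s,K^c)$ for all $s\in K$, $Q\in\Q$}{\Return{$\phi\circ\pi$}}
}
\caption{Lifted Policy Learning}\label{alg}
\end{algorithm}

\begin{theorem}\label{thm:main}
Fix $\theta\in(0,1)$ and either observation setting. With high probability, a random source has the following property. For every lift with
\[
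N\le(1-\theta)\,n\log_2\Lambda
\]
and all $\epsilon,\delta\in(0,1)$, Algorithm \ref{alg} returns a policy with loss at most $\epsilon$ with probability at least $1-\delta$. It uses $\mathrm{poly}(\Lambda,\frac1\epsilon,\frac1{1-\gamma},\log\frac1\delta)$ transitions, and its running time is $N^{N/n}$ times such a polynomial.
\end{theorem}

The guarantee holds for all lifts at once, including those designed with knowledge of the source. It makes no assumption on the spectrum of the target or on how often its states are visited. The running time is polynomial for a bounded number of views, and quasi-polynomial up to the threshold.

\begin{proof}[Proof sketch]
The full proof is in Appendix \ref{app:main}. Some state has at most $N/n$ views, so one candidate agrees with $\pi_*$ on $K$ and passes the test. Suppose a passing candidate $\pi$ errs at a state well inside $K$. Distinct rows are far apart and have small entries, so a single transition spreads this error to $h$ disjoint pairs of source states. The relation $\{(\pi_*(s),\pi(s))\}$ has at most $N$ elements and nearly carries the rows of all these pairs. This contradicts Proposition \ref{prop:rigid}.
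\end{proof}

\section{Imitation Above the Threshold}

\subsection{Indistinguishable Lifts}

Let $\Gamma=\{(x,y):\phi(x)\ne\phi(y)\}$ be the set of pairs on which the expert acts differently. All our counterexamples come from closed subsets of $\Gamma$.

\begin{proposition}\label{prop:confound}
If $R\subseteq\Gamma$ is closed and both its projections are onto $S$, then the source is confounded at $|R|$ states.
\end{proposition}
\begin{proof}
Take $\hat S=R$, with the two projections $\pi_1,\pi_2$ as decoders. Let $\hat p_0$ be a coupling of $(p_0,p_0)$ on $R$. The experts $\phi\circ\pi_1$ and $\phi\circ\pi_2$ disagree at every state. Write $g_1,g_2$ for the losses of a policy in the two lifts.

Online, let $\hat P_a((x,y),\cdot)$ be a coupling of $P_a(x,\cdot)$ and $P_a(y,\cdot)$ on $R$. This single MDP is a lift under either decoder. The two expert occupancy measures have disjoint supports, so $g_1+g_2\ge1$.

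Offline, fix for each $s=(x,y)$ a coupling $C_s$ of $P_\phi(x,\cdot)$ and $P_\phi(y,\cdot)$ on $R$. In lift $i$, the action $\phi(\pi_i(s))$ leads to $C_s$. Every other action $a$ leads to any distribution on $R$ with $i$th marginal $P_a(\pi_i(s),\cdot)$, which exists because $\pi_i$ is onto. The two experts generate episodes with the same law of states, and so share $\mu_*$. Adding Lemma \ref{lem:loss}(b) for the two lifts gives $2g_1+2g_2\ge1$.
\end{proof}

\subsection{Small Counterexamples}

We recall the hypothesis of \citet{zb}. Let $M=\gamma P_\phi+(1-\gamma)\mathbf 1p_0^T$ have stationary distribution $\mu$, and let $L_{xz}=\sqrt{\mu_x/\mu_z}\,M_{xz}$. The chain is $(\alpha,\beta)$-\emph{friendly} if consecutive singular values of $L$ differ by more than $\alpha$, and every unit right singular vector $v$ has $|v^T\mathbf 1|>\beta$.

\begin{proposition}\label{prop:friendly}
For every odd $n\ge3$ there is a $(\frac12n^{-2},\frac12n^{-3/2})$-friendly source with $\min_x\mu_x\ge1/(3n)$ that is confounded at $n+1$ states in both settings.
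\end{proposition}
\begin{proof}
Let $k=n-1$. Start from the walk on the path $\{1,\dots,k\}$ that moves to each neighbor with probability $1/4$ and otherwise stays, with uniform initial distribution. Split state $1$ into two copies, chosen on each visit with probabilities $1/3$ and $2/3$. Write $\bar x$ for the position of a state $x$. Actions do not affect the dynamics. The expert plays one action when $\bar x\le k/2$ and another otherwise.

The relation $R=\{(x,y):\bar x+\bar y=k+1\}$ lies in $\Gamma$ and has $n+1$ elements. It is closed, because the positions can be coupled by reflection. Proposition \ref{prop:confound} applies.

For friendliness, let $w_x$ be $1/3$ or $2/3$ on the two copies and $1$ elsewhere, so that $\mu_x=w_x/k$. Then $L=VM^0V^T$, where $M^0$ is the unsplit chain with resets and $V_{xi}=\sqrt{w_x}\,\mathbf 1\{\bar x=i\}$ is an isometry. So $L$ is symmetric, with eigenvalues $1$ and $\gamma\cos^2(\frac{\pi j}{2k})$ for $1\le j\le k$. Consecutive eigenvalues differ by at least $\gamma\sin^2(\frac\pi{2k})\ge1/(2k^2)$.

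For $1\le j<k$ the eigenvector is $Vf_j$, where $f_j(i)=\sqrt{2/k}\cos(\pi j(i-\frac12)/k)$ sums to zero. Hence
\[
\mathbf 1^TVf_j=\big(\sqrt{1/3}+\sqrt{2/3}-1\big)f_j(1)>\tfrac12k^{-3/2}.
\]
The top eigenvector $\sqrt\mu$ has coordinate sum at least $1$. The null vector has coordinate sum $\sqrt{2/3}-\sqrt{1/3}>1/5$.
\end{proof}

The main theorem of \citet{zb} recovers the expert exactly, from polynomially many samples, in every isomorphic copy of this source. Under its own hypotheses, that theorem therefore cannot be extended by even one target state.

\begin{proposition}\label{prop:open}
Let $3\mid n$, $S=\mathbb Z_n$ and $\phi(x)=x\bmod3$. A nonempty open set of sources is confounded at $2n-1$ states in both settings.
\end{proposition}
\begin{proof}
Let $R=\{(x,x+1):x\in S\}\cup\{(x,x+2):x\ne0\}\subseteq\Gamma$. As a directed graph, $R$ is strongly connected. So the stationary edge distribution of its random walk is positive on $R$ and has equal marginals $u$. As a bipartite graph, $R$ is a spanning path. So the map from real edge weights of total one to pairs of marginals, each of total one, is an affine bijection. It follows that $R$ carries all pairs close enough to $(u,u)$. Thus $R$ is closed whenever $p_0$ and all rows are close enough to $u$.
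\end{proof}

\subsection{Diffuse Sources}

Next we show that every sufficiently stochastic source is vulnerable. Call a distribution on $S$ \emph{$b$-diffuse} if it gives mass at most $1/b$ to each state and at most $2/5$ to each set $\phi^{-1}(a)$. Call the source $b$-diffuse if $p_0$ and all rows of all $Q\in\Q$ are.

\begin{lemma}\label{lem:random}
Let $u,v$ be $b$-diffuse, and let $G$ contain each pair of $\Gamma$ independently with probability $p=\min(1,10^4\log\Lambda/b)$. With probability at least $1-\Lambda^{-4}$, $G$ carries $(u,v)$ and both its projections are onto.
\end{lemma}
\begin{proof}
We show that, except with probability $2\Lambda^{-6}$,
\begin{equation}\label{eq:expand}
v(G(Z))\ge\min(|Z|/b,\,1/2)\quad\text{for all }Z\subseteq S.
\end{equation}
This excludes obstructions with $v(W)>1/2$, since those have $v(G(Z))\le1-v(W)<\min(u(Z),1/2)$. It also makes the left projection onto. The same statement for $u$ and $G^T$ handles obstructions with $u(Z)>1/2$ and the right projection. As $\Lambda\ge n\ge3$, the lemma follows.

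If $p=1$, then $v(G(Z))\ge3/5$ for every nonempty $Z$. Otherwise let $J=\lceil3/p\rceil$, and fix $Z$ of size $j$ with $1\le j\le J$. Let $j_w$ count the $z\in Z$ with $(z,w)\in\Gamma$, so that $\sum_wv_wj_w\ge3j/5$. The events $w\in G(Z)$ are independent. By concavity, they have probabilities $1-(1-p)^{j_w}\ge(j_w/j)(1-e^{-pj})$. Since $pj\le4$,
\[
\E\,v(G(Z))\ge m_j:=\tfrac35(1-e^{-pj})\ge pj/7.
\]
By the Chernoff bound, $v(G(Z))\ge0.9m_j$ except with probability $e^{-bm_j/200}\le\Lambda^{-7j}$. Summing over all such $Z$ gives failure probability at most $2\Lambda^{-6}$. Finally, $0.9m_j\ge j/b$ proves \eqref{eq:expand} for $|Z|\le J$, and $0.9m_J>1/2$ proves it for larger sets.
\end{proof}

\begin{theorem}\label{thm:diffuse}
In either setting, every $b$-diffuse source is confounded at $O(n^2\log\Lambda/b)$ states, with a universal constant. Conversely, if $3\mid b$ and $n/b\ge2$ is an integer, some $b$-diffuse source tolerates $n^2/(2b)$ states.
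\end{theorem}
\begin{proof}
Apply Lemma \ref{lem:random} to $(p_0,p_0)$ and to the at most $\Lambda^2$ pairs of rows. The total failure probability is less than $1/2$, and $|G|\le2pn^2$ with probability at least $1/2$. Proposition \ref{prop:confound} gives the first claim.

For the second, let $r=n/b$ and $S=\mathbb Z_r\times[b]$, with uniform $p_0$ and $\phi(i,\xi)=\xi\bmod3$. Choose $f:S\to(0,1/4)$ strictly increasing in the lexicographic order on $\{0,\dots,r-1\}\times[b]$. From $x=(i,\xi)$, under any action, the first coordinate stays at $i$ with probability $f(x)$ and otherwise moves to $i+1$. The second coordinate is redrawn uniformly. This source is $b$-diffuse.

Let $R$ be closed, and sort its pairs into cells $(i,j)$ by their first coordinates. Suppose $(x,y)\in R$ lies in cell $(i,j)$. Any coupling of the two rows gives mass more than $1/2$ to cell $(i+1,j+1)$, so $R$ has more than $b/2$ pairs there. The coupling also gives positive mass to cell $(i,j+1)$ if $f(x)>f(y)$, and to cell $(i+1,j)$ if $f(x)<f(y)$.

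If $R$ has an off-diagonal pair, it therefore meets a cell with difference $j-i=c\ne0$. It then meets every cell with that difference. The cells $(0,c)$ and $(r-c,0)$ lead to the differences $c-1$ and $c+1$. Repeating this, $R$ meets all $r^2$ cells, and so $|R|>r^2b/2$. Apply Proposition \ref{prop:closed}.
\end{proof}

\subsection{Lower Bound at the Threshold}

For a random source, Theorem \ref{thm:diffuse} uses $O(\log^2\Lambda)$ views per state. A finer construction matches Theorem \ref{thm:main}, including its leading constant.

\begin{theorem}\label{thm:negative}
Fix $\theta\in(0,1)$ and either observation setting. With high probability, a random source is confounded at $(1+\theta)\,n\log_2\Lambda$ states.
\end{theorem}
\begin{proof}[Proof sketch]
The full proof is in Appendix \ref{app:negative}. Take an expander inside $\Gamma$ with degree $d$ slightly above $\log_2\Lambda$. Each state takes part in about $d\Lambda$ coupling problems and blocks each with probability about $2^{-d}$. So only a polynomially small fraction of the states ever belongs to a small obstruction. We give those states their edges from the denser relation of Lemma \ref{lem:random}, at a cost of $o(n)$ pairs. New pairs create new coupling problems, so we count the problems of the whole denser relation from the start.
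\end{proof}

The two thresholds differ when there are many actions. If $|A|=n$, then with $1.5\log_2n$ views per state the online agent succeeds in every target, while the offline agent fails in some. In the counterexample of \citet{zb} the ordering is the opposite, because watching the expert breaks a near-symmetry. Here each additional action imposes further constraints on a false decoder.

\section{Conclusion and Future Work}

For a uniformly random source, the isomorphism assumption in third-person imitation can be relaxed to $\log_2|S|$ views per state offline and $\log_2(|S||A|)$ views per state online, and asymptotically no further. Friendliness alone permits no relaxation. The obstruction comes from using one regime at a time. If different actions have different rows, an agent with both kinds of access can identify the expert's action by comparing the expert's transitions with its own.

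Several questions remain. We have not optimized the polynomial in Theorem \ref{thm:main}, and we do not know whether polynomial running time is possible up to the threshold. The base $2$ comes from the uniform law of the rows, and the thresholds for sparse random sources are unknown. The logarithmic gap in Theorem \ref{thm:diffuse} is also open.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}[Proof of Lemma \ref{lem:regular}]
A centered sum of at most $n$ i.i.d.\ variables with all moments finite has $2r$th moment $O_r(n^r)$. So it exceeds $n^{3/4}$ in absolute value with probability smaller than any power of $1/n$. Apply this to the polynomially many sums
\[
\sum_zE^Q_{xz},\qquad\sum_{z\in\phi^{-1}(a)}E^Q_{xz},\qquad\sum_z(E^Q_{xz})^2,\qquad\sum_z|E^{Q_0}_{xz}-E^{Q_0}_{yz}|.
\]
Their means are $n$, at most $n/3$, $2n$ and $n$. Also, every $E^Q_{xz}$ is at most $3\log\Lambda$, except with total probability $n\Lambda^{-2}$. This gives (a)--(c).

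The entries of a column of $Q_0$ are independent $\mathrm{Beta}(1,n-1)$ variables, with density at most $n$. So (d) fails with probability $O(n^3\cdot n\cdot n^{-5})$. The minimum of a column is $\mathrm{Beta}(1,n(n-1))$, so the sum in (e) has mean at most $1/(n-1)$. Markov's inequality gives (e).
\end{proof}

For $B\subseteq\hat S$, define its interior by
\[
\inn B=\{s\in B:\hat M_Q(s,B^c)\le\eta\text{ for all }Q\in\Q\}.
\]
Given $K$, write $K_1=\inn K$ and $K_2=\inn K_1$. The next lemma uses standard methods. Its offline half discards rare states as in \citet{zb}, and its online half is the exploration scheme of \citet{ks}.

\begin{lemma}\label{lem:explore}
Let $\eta,\tau,\delta\in(0,1)$. With $\mathrm{poly}(N,|\Q|,\frac1\eta,\frac1\tau,\frac1{1-\gamma},\log\frac1\delta)$ transitions and time, the agent can find a set $K$ and distributions $\tilde M_Q(s,\cdot)$ such that, with probability at least $1-\delta$,
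\[
TV(\tilde M_Q(s,\cdot),\hat M_Q(s,\cdot))\le\eta\quad\text{for all }s\in K,\ Q\in\Q,\qquad\text{and}\qquad\mu_*(K_2^c)\le\tau.
\]
\end{lemma}
\begin{proof}
Let $t=\tau\eta^2/4$ and $\xi=t(1-\gamma)/4\le\eta$. Estimate each row of each $\hat M_Q$ from its first $m_0$ samples. Online, also estimate $\hat p_0$ from $m_0$ resets. We may regard all these samples as drawn independently in advance. By Hoeffding's inequality and a union bound over subsets of $\hat S$, some $m_0=O((N+\log(N|\Q|/\delta))/\xi^2)$ makes all estimates $\xi$-accurate in $TV$ with probability $1-\delta/2$. Let $K$ be the set of states all of whose rows have been sampled $m_0$ times.

\emph{Offline.} An episode visits $s$ with probability at least $\mu_*(s)$. After $O((m_0+\log(N/\delta))N/t)$ episodes, $K$ contains every state with $\mu_*(s)\ge t/N$, except with probability $\delta/4$. Then $\mu_*(K^c)\le t$. By stationarity and Markov's inequality, $\mu_*((\inn B)^c)\le2\mu_*(B^c)/\eta$ for every $B$. So $\mu_*(K_2^c)\le4t/\eta^2=\tau$.

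\emph{Online.} The agent simulates the ends of episodes with its own coin. Let $e(B)$ be the largest probability, over history-dependent policies, that an episode visits $B^c$. From a state of $B\setminus\inn B$, some action reaches $B^c$ with probability at least $\gamma\eta$. So $e(\inn B)\le2e(B)/\eta$. Since $\mu_*(K_2^c)\le e(K_2)$, it suffices to achieve $e(K)\le t$.

Couple the estimated and true models until the first visit to $K^c$. For any policy, the probabilities of such a visit differ by at most $\xi/(1-\gamma)=t/4$. Before each episode, maximize the estimated probability by linear programming. If the maximum is at most $t/2$, stop, since then $e(K)\le t$. Otherwise run the maximizing policy, which reaches $K^c$ with probability at least $t/4$. On reaching $K^c$, try the least-sampled action and reset. This can happen at most $N|A|m_0$ times. So the procedure stops within $O((N|A|m_0+\log(1/\delta))/t)$ episodes, except with probability $\delta/4$.

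In both settings, $r$ episodes take $O((r+\log(1/\delta))/(1-\gamma))$ transitions, except with probability $\delta/4$.
\end{proof}

From now on $\eta=\Lambda^{-6}$, the lift has $N\le(1-\theta)n\log_2\Lambda$, and the conclusions of Lemma \ref{lem:regular}, Proposition \ref{prop:rigid} and Lemma \ref{lem:explore} hold.

\begin{lemma}\label{lem:unique}
Any $\pi:\hat S\to S$ that passes the test in Algorithm \ref{alg} agrees with $\pi_*$ on $K_2$.
\end{lemma}
\begin{proof}
For $s\in K_1$ we have $\tilde M_Q(s,K^c)\le2\eta$. So passing the test implies
\begin{equation}\label{eq:pass}
TV\big(\pi[\hat M_Q(s,\cdot)],M_Q(\pi(s),\cdot)\big)\le4\eta\qquad(s\in K_1,\ Q\in\Q).
\end{equation}
Suppose $s_0\in K_2$ has $x=\pi_*(s_0)\ne y=\pi(s_0)$, and let $\nu=\hat M_{Q_0}(s_0,\cdot)$. Then
\[
\pi_*[\nu]=M_{Q_0}(x,\cdot),\qquad TV(\pi[\nu],M_{Q_0}(y,\cdot))\le4\eta,\qquad\nu(K_1^c)\le\eta.
\]

\emph{The error spreads.} Let $B=\{s\in K_1:\pi(s)\ne\pi_*(s)\}$. Lemma \ref{lem:regular}(c) gives $\nu(B)\ge\omega/3-5\eta\ge1/7$. By Lemma \ref{lem:regular}(b), for each $z$ the set of $s$ with $z\in\{\pi_*(s),\pi(s)\}$ has $\nu$-mass at most $9\log\Lambda/n$. Choose a maximal family $s_1,\dots,s_{h'}\in B$ for which the states $x_i=\pi_*(s_i)$ and $y_i=\pi(s_i)$ are all distinct. Every member of $B$ is sent to one of these $2h'$ states by $\pi_*$ or $\pi$. Hence $1/7\le18h'\log\Lambda/n$, and so $h'\ge h$.

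\emph{Resets cannot hide the error.} Let $q=\pi[\hat p_0]$. We claim that
\begin{equation}\label{eq:reset}
(1-\omega)\,TV(q,p_0)\le\sigma/4.
\end{equation}
Online, $\omega=1$ and there is nothing to prove. Offline, every $x'\in S$ equals $\pi(s)$ for some $s\in K_1$, because $\nu(K_1\cap\pi^{-1}(x'))\ge\omega n^{-5}-5\eta>0$. For this $s$ we have $\hat M_{Q_0}(s,\cdot)\ge(1-\omega)\hat p_0$. So \eqref{eq:pass} gives
\[
(1-\omega)(q(z)-p_0(z))\le Q_0(x',z)+4\eta\qquad\text{for all }x',z.
\]
Minimize over $x'$ and sum the positive parts over $z$. By Lemma \ref{lem:regular}(e), the left side of \eqref{eq:reset} is at most $\log n/n+4n\eta$. Offline $\sigma=n^{-1+\theta/4}$, so the claim follows.

\emph{The contradiction.} Remove the reset terms from \eqref{eq:pass}, using \eqref{eq:reset} and $\omega\ge1/2$. For all $i$ and $Q$,
\[
TV\big(\pi[\hat Q(s_i,\cdot)],Q(y_i,\cdot)\big)\le8\eta+\sigma/2<\sigma.
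\]
Let $R=\{(\pi_*(s),\pi(s)):s\in\hat S\}$, so that $|R|\le N$. Every $Z\subseteq S$ satisfies $\pi_*^{-1}(Z)\subseteq\pi^{-1}(R(Z))$. Therefore
\[
Q(x_i,Z)=\hat Q(s_i,\pi_*^{-1}(Z))\le\hat Q(s_i,\pi^{-1}(R(Z)))<Q(y_i,R(Z))+\sigma,
\]
contradicting Proposition \ref{prop:rigid}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Choose $z$ such that $F=\pi_*^{-1}(z)$ has at most $N/n$ elements. For $s\in K$, the number $\tilde M_{Q_0}(s,F)$ is within $\eta$ of $M_{Q_0}(\pi_*(s),z)$. The entries of this column are separated by at least $\omega n^{-5}>2\eta$. So the candidate built from $(z,F)$ equals $\pi_*$ on $K$. It passes the test, since changing a map outside $K$ moves the image of $\tilde M_Q(s,\cdot)$ by at most $\tilde M_Q(s,K^c)$.

The algorithm therefore returns a policy. By Lemma \ref{lem:unique} that policy equals $\phi_*$ on $K_2$, and by Lemma \ref{lem:loss}(a) its loss is at most $\tau/(1-\gamma)=\epsilon$. The sample bound is that of Lemma \ref{lem:explore}, with $N\le n\log_2\Lambda$. There are $O(nN^{N/n})$ candidates, each tested in polynomial time.
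\end{proof}

\section{Proof of Theorem \ref{thm:negative}}\label{app:negative}

We draw three relations inside $\Gamma$, independently of $P$.

Identify $S$ with $\mathbb Z_n$ so that each set $\phi^{-1}(a)$ is an arc. Separately, cut $\mathbb Z_n$ into twelve arcs with lengths between $n/13$ and $n/11$. Permute each of the twelve arcs uniformly and independently, and then rotate by $\lfloor n/2\rfloor$. This permutation moves every state a circular distance greater than $n/3$, so its graph lies in $\Gamma$. Let $G_0$ be the union of $d=\lceil(1+\theta/2)\log_2\Lambda\rceil$ independent such graphs.

Let $G_1$ contain each pair of $\Gamma$ independently with probability $p_1=\theta\log_2\Lambda/(4n)$. Let $G_2$ be the relation of Lemma \ref{lem:random} with $b=n/(4\log\Lambda)$. Put $G=G_0\cup G_1\cup G_2$ and $k_1=600/p_1=O(n/d)$.

\begin{lemma}\label{lem:graphs}
There is $c_0=c_0(\theta)>0$ such that, with $k_0=\lfloor c_0n/d\rfloor$, the following hold with high probability.
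\begin{enumerate}[(a)]
\item If $|Z|\le k_0$, then $G_0(Z)$ and $G_0^T(Z)$ have at least $(1-\theta/10)d|Z|$ elements.
\item $G_1$ meets every set $Z\times W$ that contains at least $k_1n/300$ pairs of $\Gamma$.
\item $|G_1|\le\frac\theta3n\log_2\Lambda$, and all degrees of $G_2$ are $O(\log^2\Lambda)$.
\item $G_2$ carries $(Q(x,\cdot),Q(y,\cdot))$ for all $x,y$ and $Q\in\Q$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is the usual expansion argument for random permutations \citep{pinsker}. Let $\zeta=\theta/10$, and choose $c_0$ with $(14c_0)^{\zeta/2}\le1/4$. Fix $Z$ of size $k$ with $1\le k\le k_0$, and reveal its $dk$ images one at a time. Each is uniform on a set of at least $n/13-k\ge n/14$ states. So it repeats an earlier image with probability at most $r=14dk/n\le14c_0$. The chance of at least $\zeta dk$ repeats is at most $2^{dk}r^{\zeta dk}$. There are at most $(14ed/r)^k$ sets of size $k$, and $r^{\zeta d-1}\le4^{-d}$ once $\zeta d\ge2$. The total failure probability is thus at most $\sum_{k\ge1}(14ed\,2^{-d})^k=o(1)$. The same argument applies to preimages.

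Part (b) fails with probability at most $4^n\exp(-p_1k_1n/300)=4^ne^{-2n}$. Part (c) is the Chernoff bound. For (d), the rows are $b$-diffuse by Lemma \ref{lem:regular}(b), so we apply Lemma \ref{lem:random} to at most $\Lambda^2$ pairs.
\end{proof}

Call a set $Z$ with $1\le|Z|<k_1$ a \emph{violation} if, for some $(x,y)\in G$ and $Q\in\Q$,
\begin{equation}\label{eq:viol}
Q(x,Z)>Q(y,G_0(Z))\qquad\text{or}\qquad Q(y,Z)>Q(x,G_0^T(Z)).
\end{equation}
A state is \emph{flagged} if it belongs to a violation.

\begin{lemma}\label{lem:flag}
With high probability, at most $n\Lambda^{-\theta/4}$ states are flagged.
\end{lemma}
\begin{proof}
Fix relations satisfying Lemma \ref{lem:graphs}(a)--(c). These properties do not involve $P$. There are $O(\Lambda\log^2\Lambda)$ triples $(x,y,Q)$ with $(x,y)\in G$. The two rows of each triple are independent, since $x\ne y$. By symmetry we treat only the first inequality in \eqref{eq:viol}. Under Lemma \ref{lem:regular}(a), it implies
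\begin{equation}\label{eq:gamma}
Y:=(1+1/d)\sum_{z\in Z}E^Q_{xz}-\sum_{w\in G_0(Z)}E^Q_{yw}>0.
\end{equation}
We count occurrences of \eqref{eq:gamma} without conditioning on $P$. Let $k=|Z|$ and $\ell=|G_0(Z)|$. Since $1-(1-2/d)(1+1/d)\ge1/d$,
\[
\Pr(Y>0)\le\E e^{(1-2/d)Y}\le d^k(2-2/d)^{-\ell}.
\]

Suppose $k\le k_0$, so that $\ell\ge(1-\theta/10)dk$. We have $(1-\theta/10)(1+\theta/2)\ge1+\theta/3$ and $(1-1/d)^{-d}\le4$. So the probability is at most $(4d\Lambda^{-1-\theta/3})^k$. The expected total size of the sets satisfying \eqref{eq:gamma} in this range is at most
\[
O(\Lambda\log^2\Lambda)\sum_{k\ge1}k\,\big(4dn\Lambda^{-1-\theta/3}\big)^k=O(n\Lambda^{-\theta/3}\log^3\Lambda).
\]
By Markov's inequality, the total is $o(n\Lambda^{-\theta/4})$ with high probability.

Suppose instead that $k_0<k<k_1$. Passing to a subset of size $k_0$ gives $\ell=\Omega(n)$. Both the number of such sets and the factor $d^k$ are $\exp(O(n\log d/d))=e^{o(n)}$. So with high probability \eqref{eq:gamma} never occurs in this range.
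\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:negative}]
The conclusions of Lemmas \ref{lem:regular}, \ref{lem:graphs} and \ref{lem:flag} hold together with high probability. So with high probability over the source, there exist relations $G_0,G_1,G_2$ for which they all hold. Define
\[
R=G_0\cup G_1\cup\{(x,y)\in G_2:x\text{ or }y\text{ is flagged}\}.
\]
Then $R\subseteq\Gamma$, and
\[
|R|\le dn+\tfrac\theta3n\log_2\Lambda+o(n)\le(1+\theta)n\log_2\Lambda.
\]
Since $R$ contains the graph of a permutation, it carries $(p_0,p_0)$ and both its projections are onto.

Let $(x,y)\in R$ and $Q\in\Q$, and write $u=Q(x,\cdot)$ and $v=Q(y,\cdot)$. Suppose $(Z,W)$ is an obstruction to carrying $(u,v)$. Both sets are nonempty, and by symmetry we may assume $v(W)>1/2$. By Lemma \ref{lem:regular}(b), for each $z$ the states $w\in W$ with $(z,w)\in\Gamma$ have $v$-mass at least $1/10$. By Cauchy--Schwarz there are at least $n/300$ of them. As $G_1$ misses $Z\times W$, Lemma \ref{lem:graphs}(b) forces $|Z|<k_1$.

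As $G_0$ also misses $Z\times W$, we have $v(G_0(Z))\le1-v(W)<u(Z)$. So $Z$ is a violation, and all its states are flagged. Then $R$ contains every pair of $G_2$ whose first entry is in $Z$, and so $G_2$ misses $Z\times W$ too. This contradicts Lemma \ref{lem:graphs}(d).

By Lemma \ref{lem:hall}, $R$ is closed. Proposition \ref{prop:confound} completes the proof.
\end{proof}

\end{document}
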